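# Exceptional Sets in Necessary Conditions for Optimization Problems with Operator Constraints

Claude

*Autonomous unpublished manuscript*

The multiplier rule of Mordukhovich and Mou involves only those variations of the data that are approximately available at *every* point near a minimizer. We ask which closed nowhere dense sets $E$ can be left out of this test. Let the constraint set satisfy their hypotheses and have codimension $k\ge1$, and let the decision space be $\mathbb R^n$ with $n>k$. For continuous data, $E$ can be left out if and only if it is countable. For $\alpha$-Hölder data, $0<\alpha\le1$, it can be left out if $\mathcal H^{\alpha k}(E)=0$. It cannot if its Hausdorff dimension exceeds $\alpha n$, or if it contains a compact set of lower dimension greater than $\alpha k$. Both exponents are sharp. In particular, for Lipschitz data no Ahlfors regular set of dimension above $k$ can be left out, while some compact sets of dimension $n$ can.

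*Keywords:* Multiplier rule, strict derivate, exceptional set, Cantor set, Hausdorff dimension, lower dimension

*Mathematics Subject Classification:* 49J52, 49K27, 90C48, 28A78

## 1. Introduction

Multiplier rules on metric spaces replace derivatives at the optimal point by variations that persist at nearby points. Consider the problem

$$\text{minimize }\varphi(w)\text{ over }w\in W\quad\text{subject to }f(w)\in\Theta,\tag{1}$$

where $(W,\rho)$ is a complete metric space, $\Theta$ is a closed subset of a Banach space $X$, and $\varphi\colon W\to\mathbb R$ and $f\colon W\to X$ are continuous. Under geometric assumptions on $X$ and $\Theta$, each local minimizer has a nontrivial multiplier that is nonnegative on the *strict derivate* of $(\varphi,f)$. This is due to McAsey and Mou [11] for convex $\Theta$ and to Mordukhovich and Mou [13] for approximately convex $\Theta$. Related rules appear in [5, 10].

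Membership in the strict derivate must be checked at all points near the minimizer, including the singular points of the data. Skipping a set $E$ enlarges the derivate and so strengthens the rule. In Clarke's generalized Jacobian any Lebesgue null set may be skipped [3, 17]. That is false here. If we minimize $|\xi|$ over $(y,\xi)\in\mathbb R^k\times\mathbb R$ subject to $y=0$, all small variations are available off the $k$-plane $\xi=0$, and no nontrivial multiplier is nonnegative on all of them.

One might guess that such a failure requires a connected wall of exceptional points. One might instead guess that every compact set of dimension above $k$ causes it, since each such set has a Lipschitz map onto a $k$-cube [9]. Both guesses are wrong. Let $\Theta$ satisfy the hypotheses of [13] and have codimension $k\ge1$. For closed nowhere dense $E\subset W=\mathbb R^n$, $n>k$, we prove the following.

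- For continuous data, $E$ can be skipped exactly when it is countable.
- For $\alpha$-Hölder data, $E$ can be skipped if $\dim_HE<\alpha k$ and cannot if $\dim_HE>\alpha n$. Both behaviors occur in every dimension in $(\alpha k,\alpha n]$.
- For $\alpha$-Hölder data, no Ahlfors regular set of dimension above $\alpha k$ can be skipped.

For example, skipping the square of the middle-thirds Cantor set destroys the rule for a Lipschitz problem in the plane with one equality constraint.

We know of no earlier study of exceptional sets for this rule, but several ingredients have precedents. The positive result for $\mathcal H^{\alpha k}$-null sets rests on the classical fact that a set of zero codimension-one measure misses almost every ray. Totally disconnected obstacles to curves are studied in [7, 8]. Our main construction splits a singularity into smaller ones with overlapping images, an idea related to the chopping of wrinkles in [2].

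Section 2 contains definitions and two lemmas. Section 3 gives the positive results, on arbitrary complete metric spaces. Section 4 contains the construction, and Section 5 proves the main theorem.

We write $\mathbb B$ for a closed unit ball, $B(w;r)$ for a closed ball, and $cB$ for the ball concentric with $B$ with $c$ times its radius. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim_H$. By "$0$-Hölder" we mean continuous.

## 2. Strict Derivates and Negligible Sets

Let $F\colon W\to Z$ be a continuous mapping into a Banach space.

**Definition 2.1 (Strict derivates off a set).** As in [13], write $z\in D_\varepsilon F(w)$ if there are $t_i\downarrow0$ and $w_i\in B(w;t_i)$ with

$$\limsup_{i\to\infty}\Big\|\frac{F(w_i)-F(w)}{t_i}-z\Big\|\le\varepsilon .$$

For $E\subset W$, write $z\in D_s^EF(\bar w)$ if for each $\varepsilon>0$ there is a neighborhood $U$ of $\bar w$ such that $z\in D_\varepsilon F(w)$ for all $w\in U\setminus E$.

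The set $D_s^EF(\bar w)$ contains $0$ and grows with $E$. For $E=\emptyset$ it is the strict derivate $D_sF(\bar w)$ of [13].

Throughout we fix $\bar x\in\Theta$ and impose the hypotheses of [13, Theorem 5.4]:

- The norm of $X$ is uniformly Gâteaux differentiable.
- The distance function $d_\Theta$ is approximately convex [14] at each point near $\bar x$. That is, for each $\gamma>0$ the point has a neighborhood on which the convexity inequality holds up to the error $\gamma t(1-t)\|x-x'\|$.
- There are $x_0\in X$, $\beta>0$ and a compact set $C_0\subset X$ with
$$B(x_0;\beta)\subset[t^{-1}(\Theta-\bar x)]\cap\mathbb B+C_0\quad\text{for all small }t>0.\tag{2}$$

Let $N$ be the Fréchet normal cone to $\Theta$ at $\bar x$. The cited theorem says that at each local minimizer $\bar w$ of (1) with $f(\bar w)=\bar x$, the following holds for $E=\emptyset$:

$$\begin{gathered}\text{there is a nonzero }(\lambda,x^*)\in[0,\infty)\times N\text{ such that}\\ \lambda\vartheta+\langle x^*,v\rangle\ge0\quad\text{for all }(\vartheta,v)\in D_s^E(\varphi,f)(\bar w).\end{gathered}\tag{3}$$

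**Definition 2.2 (Negligible sets).** Let $0\le\alpha\le1$. A closed nowhere dense set $E\subset W$ is *$\alpha$-negligible* if (3) holds for all $\alpha$-Hölder data $(\varphi,f)$ and all local minimizers $\bar w$ of (1) with $f(\bar w)=\bar x$.

We call $k:=\dim(N\cap-N)$ the *codimension* of $\Theta$ at $\bar x$ and assume that $k\ge1$. For finitely many equations and inequalities, $k$ is the number of equations.

**Lemma 2.3 (Variations that exclude all multipliers).** The number $k$ is finite. There are $v_*\in X$ and a linear map $J\colon\mathbb R^k\to X$ such that $(0,0)$ is the only pair in $[0,\infty)\times N$ satisfying

$$-\lambda+\langle x^*,v_*+J\eta\rangle\ge0\quad\text{for all }\eta\text{ near }0.$$

**Proof.** Letting $t\downarrow0$ in (2) gives $\beta\|x^*\|\le\max_{c\in C_0}\langle x^*,c-x_0\rangle$ for $x^*\in N$. Passing to a finite $\beta/2$-net of $C_0$, we find finitely many vectors $x_i$ with

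$$\|x^*\|\le p(x^*):=\max_i|\langle x^*,x_i\rangle|\quad\text{on }N.$$

Hence $k<\infty$. The set $N\cap\mathbb B^*$ is the Fréchet subdifferential of $d_\Theta$ at $\bar x$ [12, Corollary 1.96]. By approximate convexity it equals the Clarke subdifferential [14, Theorem 3.6], so it is weak* closed. By the Krein–Šmulian theorem, so is the convex cone $N$.

Choose $J$ with $J^*$ injective on $N\cap-N$. The set $N_1=\{x^*\in N\mid J^*x^*=0,\ p(x^*)=1\}$ is weak* compact and disjoint from $-N$. By separation, each of its elements is negative at some vector on which all of $N$ is nonpositive. By compactness, a finite sum $v_*$ of such vectors makes $N$ nonpositive and $N_1$ negative.

For a pair as in the statement, $\eta=0$ gives $\lambda=\langle x^*,v_*\rangle=0$. Then $J^*x^*=0$, and so $x^*=0$. $\square$

Let $C\subset Z$ be nonempty, closed, bounded and convex. A *$C$-move of duration $t\ge0$* from $w$ is a point $w'$ with

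$$\rho(w,w')\le t,\qquad F(w')-F(w)\in tC.$$

By convexity, successive $C$-moves form a $C$-move, and their durations add. Call $w$ *$C$-mobile* if it admits $C$-moves of arbitrarily small positive duration. The next lemma is a standard ordering argument; compare [1, 16].

**Lemma 2.4 (Continuation of moves).**

(i) For each $w$ and $t>0$ there is a $C$-move $w'$ from $w$, of duration $\tau\le t$, such that either $\tau=t$ or $w'$ is not $C$-mobile.

(ii) Let $\Sigma$ be the convex hull of a finite subset of $D_s^EF(\bar w)$, and let $\varepsilon>0$. There is an open neighborhood $U$ of $\bar w$ such that a $(u+\varepsilon\mathbb B)$-move of duration $t$ from $w$ exists whenever $u\in\Sigma$ and $B(w;t)\subset U\setminus E$.

**Proof.** (i) Start with $w_0=w$ and $\tau_0=0$. Let $s_i$ be the supremum of the durations, not exceeding $t-\tau_i$, of $C$-moves from $w_i$. Choose such a move $w_{i+1}$ of duration $\tau_{i+1}-\tau_i\ge s_i/2$. Then $s_i\to0$, $\tau_i\to\tau$ and $w_i\to w'$. By continuity, $w'$ is a $C$-move of duration $\tau-\tau_i$ from each $w_i$. If $\tau<t$ and $w'$ were $C$-mobile, the $s_i$ would be bounded away from zero.

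(ii) Choose $U$ so that each vertex $v_j$ of $\Sigma$ lies in $D_{\varepsilon/2}F(w)$ for all $w\in U\setminus E$. These points are $(v_j+\varepsilon\mathbb B)$-mobile. For a convex combination $u=\sum a_jv_j$, apply (i) successively with durations $a_jt$. $\square$

## 3. Sufficient Conditions for Negligibility

An exceptional set is harmless when there are enough independent variations to steer around it.

**Theorem 3.1 (Recovery of the strict derivate).** Let $E\subset W$ be closed and nowhere dense. Then $D_s^EF(\bar w)=D_sF(\bar w)$ in each of the following cases.

(i) The set $D_s^EF(\bar w)$ contains $k+1$ linearly independent vectors, and $\mathcal H^k(F(E))=0$.

(ii) The set $D_s^EF(\bar w)$ contains two linearly independent vectors. For each $\delta>0$ there are $s\in(0,\delta)$ and a partition of $E$ into sets at mutual distances at least $s$ whose images under $F$ have diameter at most $\delta s$.

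**Proof.** *Step 1: reduction.* Fix $0\ne v\in D_s^EF(\bar w)$ and $\gamma>0$. It suffices to find an open neighborhood $U$ of $\bar w$ with this property:

$$\begin{gathered}\text{if }w_0\notin E\text{ and }B(w_0;t)\subset U,\\ \text{there is a }(v+\gamma\mathbb B)\text{-move of duration }t\text{ from }w_0.\end{gathered}\tag{4}$$

Indeed, put $d(w,w')=\rho(w,w')+\|F(w)-F(w')\|$. Given $w\in U$ and small $t$, choose $w_0\notin E$ with $d(w,w_0)\le t^2$. Using (4) and the step size $t+t^2$ in Definition 2.1, we get $v\in D_\gamma F(w)$.

*Step 2: case (i).* Extend $v$ to $k+1$ independent vectors of $D_s^EF(\bar w)$. Let $Z_0$ be their span, $P$ a bounded projection onto $Z_0$, and $\Sigma$ their convex hull with $0$. Choose $u\in Z_0$ and $0<b<\gamma/6$ so that $\|u-v\|<\gamma/2$ and $Z_0\cap B(u;2b)\subset\Sigma$. Take $U$ from Lemma 2.4(ii) with $\varepsilon=b/(2\|P\|)$. For $u'\in Z_0\cap B(u;b)$ set

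$$C(u')=\{z\mid Pz=u',\ \|z-u'\|\le2b\}\subset v+\gamma\mathbb B.$$

We claim that a $C(u')$-move of duration $\tau$ from $w$ exists whenever $B(w;\tau)\subset U\setminus E$. Put $\tau_i=2^{-i}\tau$. We construct points $w^0=w,w^1,\dots$ whose errors

$$e_i=P(F(w^i)-F(w))-(\tau-\tau_i)u'$$

satisfy $\|e_i\|\le b\tau_{i+1}$. Given $w^i$, the vector $u_i=u'-e_i/\tau_{i+1}$ lies in $\Sigma$. Let $w^{i+1}$ be a $(u_i+\varepsilon\mathbb B)$-move of duration $\tau_{i+1}$ from $w^i$. Then

$$\|e_{i+1}\|\le\|P\|\varepsilon\tau_{i+1}=b\tau_{i+2}.$$

Each step is a $(u'+2b\mathbb B)$-move, so $\lim w^i$ proves the claim. In particular, all points of $U\setminus E$ are $C(u')$-mobile.

Now take $w_0$ and $t$ as in (4). Radial projection from $PF(w_0)$ onto the unit sphere of $Z_0$ is locally Lipschitz off its center. This sphere has dimension $k$, while $\mathcal H^k(PF(E))=0$. We can therefore choose $u'$ so that the open ray $PF(w_0)+(0,\infty)u'$ misses $PF(E)$. No $C(u')$-move from $w_0$ ends in $E$, and Lemma 2.4(i) gives (4).

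*Step 3: case (ii).* Let $\Sigma$ be the segment from $v$ to an element of $D_s^EF(\bar w)$ independent of $v$. Choose independent $u_1,u_2\in\Sigma$ within $\gamma/2$ of $v$. Choose $0<\varepsilon<\min\{1,\gamma/2\}$ so that the cones

$$\mathcal C_i=(0,\infty)\cdot(u_i+3\varepsilon\mathbb B),\qquad i=1,2,$$

are disjoint. Take $U$ from Lemma 2.4(ii), and put $M=1+\|v\|+\gamma$.

Fix $w_0$ and $t$ as in (4). For sufficiently small $\delta$, the partition in (ii) admits a number $\ell\in[s/10,s/5]$ such that $t/\ell$ is an integer, $d(w_0,E)\ge\varepsilon\ell$, and the image of each part has diameter at most $\varepsilon^2\ell/M$.

Suppose that $d(w,E)\ge\varepsilon\ell$ and $B(w;\ell)\subset U$. At most one part $E_0$ meets $B(w;2\ell)$. If there is one, pick $e_0\in E_0$ and $i$ with $F(e_0)-F(w)\notin\mathcal C_i$. Otherwise take $i=1$. Apply Lemma 2.4(i) with $C=u_i+\varepsilon\mathbb B$ and time $\ell$, obtaining $w'$ and $\tau$.

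All parts other than $E_0$ are at distance at least $\ell$ from $w'$. Also $d(w,w')\le M\tau$, and $\|F(w')-F(e_0)\|\ge2\varepsilon\tau$ by the choice of $i$. Hence

$$d(w',E_0)\ge\max\{\varepsilon\ell-M\tau,\ 2\varepsilon\tau-\varepsilon^2\ell/M\}>0.$$

Thus $w'\notin E$. This forces $\tau=\ell$, and then $d(w',E)\ge\varepsilon\ell$. Repeating the step $t/\ell$ times proves (4). $\square$

Call $E$ *$\alpha$-lacunary* if for each $\delta>0$ there are $s\in(0,\delta)$ and a partition of $E$ into sets $E_i$, at mutual distances at least $s$, with $(\operatorname{diam}E_i)^\alpha\le\delta s$.

**Corollary 3.2 (Negligible sets in metric spaces).** Let $E\subset W$ be closed and nowhere dense. If $E$ is countable, it is $0$-negligible. For $0<\alpha\le1$, it is $\alpha$-negligible if $\mathcal H^{\alpha k}(E)=0$ or if $E$ is $\alpha$-lacunary.

**Proof.** Put $F=(\varphi,f)$. Suppose first that the span of $D_s^EF(\bar w)$ has dimension at most $k$. Then some nonzero element of the $(k+1)$-dimensional space $\mathbb R\times(N\cap-N)$ annihilates it. Changing its sign if necessary gives (3).

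Otherwise Theorem 3.1 applies. In the first two cases $\mathcal H^k(F(E))=0$, and in the last case condition (ii) holds. So (3) follows from [13, Theorem 5.4]. $\square$

## 4. Mappings Whose Descent Stops on a Cantor Set

From now on $W=\mathbb R^n$ with $n>k$. Negligibility does not depend on the choice of norm, so we use

$$\|(y,\xi)\|=\|y\|_\infty+\|\xi\|_1,\qquad(y,\xi)\in\mathbb R^k\times\mathbb R^{n-k}.$$

Let $V$ be its unit ball. All homotheties have positive ratio.

We construct a cost whose level spheres split repeatedly as the level decreases. The constraint values on each sphere fill a box. At a splitting, the box is divided into two overlapping halves, and both halves then expand. The expansion keeps an open cone of variations available at every point off the limiting Cantor set.

We use three facts of piecewise linear (PL) topology [15, Chapters 1–3].

- **(T1)** If a compact polyhedron in $\mathbb R^{n+1}$ is a cone over its boundary with vertex at an interior point, then its boundary is a PL $n$-sphere.
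- **(T2)** The closure of the complement of a PL $n$-ball in a PL $n$-sphere is a PL $n$-ball. A PL homeomorphism between the boundaries of two PL balls extends to the balls.
- **(T3)** Two equally oriented PL embeddings of an $n$-ball in the interior of a connected oriented PL $n$-manifold differ by a PL homeomorphism of the manifold fixing its boundary.

**Proposition 4.1 (The splitting block).** Let $\kappa>k$, let $q$ be a positive multiple of $k$, and put

$$m=2^q,\qquad\Lambda=m^{-1/\kappa}.\tag{5}$$

There are homotheties $S_1,\dots,S_m$ taking $V$ onto disjoint balls $D_i\subset\operatorname{int}V$, vectors $b_i\in\{0\}\times\mathbb R^k$, constants $\varepsilon,L>0$, and a Lipschitz map

$$F_0\colon\Gamma:=V\setminus\bigcup_i\operatorname{int}D_i\to[\Lambda,1]\times\mathbb R^k$$

with the following properties.

(i) $F_0(S_iw)=b_i+\Lambda F_0(w)$ for $w\in\partial V$.

(ii) If $w\in V\setminus\bigcup_iD_i$ and $\|\eta\|_\infty\le\varepsilon$, then for all small $\tau>0$ there is $w'\in\Gamma$ with
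$$\|w'-w\|\le L\tau,\qquad F_0(w')=F_0(w)+\tau(-1,\eta).$$

**Proof.** *Step 1: overlapping halves.* Put $\theta=2^{-1/\kappa}$. Since $1/2<\theta^k<1$, there is $\delta\in(0,1/3)$ with $2\theta^k=(1+3\delta)(1+\delta)^{k-1}$. Let

$$I=[-1,1]^k,\qquad I^\pm=\{y\in I\mid\pm y_1\ge-\delta\},$$

$$A_\pm y=\Big(\pm\tfrac{1-\delta}2+\tfrac{1+3\delta}2y_k,\ (1+\delta)y_1,\ \dots,\ (1+\delta)y_{k-1}\Big).$$

Then $A_\pm I=I^\pm+\delta I$. The common linear part $A$ of these maps satisfies $A^k=\theta^k\,\mathrm{Id}$.

The convex polytopes

$$V^\pm=\{(y,\xi)\in V\mid\|\xi\|_1\le1\pm y_1/\delta\}$$

cover $V$, contain $0$ in their interiors, and project onto $I^\pm$. In $\mathbb R\times\mathbb R^n$, take the convex hull of $\{0\}\times V^\pm$ and $\{(1,A_\pm y,\xi)\mid(y,\xi)\in V\}$. It has the form

$$\{(h,y,\xi)\mid(h,y)\in\Pi^\pm,\ \|\xi\|_1\le a^\pm(h,y)\},$$

where $\Pi^\pm=\{(h,y)\mid0\le h\le1,\ y\in I^\pm+h\delta I\}$.

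Since the hull is a polytope, $a^\pm$ is a minimum of finitely many affine functions on $\Pi^\pm$. Moreover, $a^\pm(h,y)=0$ when $y\in\partial(I^\pm+h\delta I)$. This is clear for $h=0$ and $h=1$. For $0<h<1$ it holds because a boundary point of $(1-h)I^\pm+hA_\pm I$ can only be a combination of boundary points.

If $(h,y)\in\Pi^\pm$, $\|\eta\|_\infty\le\delta$ and $0\le\tau\le1-h$, then

$$(h+\tau,y+\tau\eta)\in\Pi^\pm,\qquad|a^\pm(h+\tau,y+\tau\eta)-a^\pm(h,y)|\le L_0\tau\tag{6}$$

for a constant $L_0$. Fix $M>\max\{L_0,1\}$, and let $e$ be the first basis vector of $\mathbb R^{n-k}$. Shear the two hulls apart by setting

$$U_\pm=\{(h,y,\xi)\mid(h,y)\in\Pi^\pm,\ \|\xi\mp Mhe\|_1\le a^\pm(h,y)\},\qquad U=U_+\cup U_-.$$

The boundary $\partial U$ contains three disjoint $n$-balls: $\{0\}\times V$ and the images of $V$ under $j_\pm(y,\xi)=(1,A_\pm y,\xi\pm Me)$. Let $\mathcal M$ be $\partial U$ with their relative interiors removed.

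*Step 2: motion on $\mathcal M$.* Let $p=(h,y,\xi)\in\mathcal M$ with $h<1$, and let $\|\eta\|_\infty\le\delta$. We claim that for all small $\tau>0$,

$$(h+\tau,y+\tau\eta,\xi')\in\mathcal M\quad\text{for some }\xi'\text{ with }\|\xi'-\xi\|_1\le2M\tau.\tag{7}$$

It suffices to find, within this range of $\xi'$, one point in $U$ and one point outside $U$. The segment between them then meets $\partial U$ at a height in $(0,1)$.

For the first point, take a sign with $p\in U_\pm$. The fiber of $U_\pm$ is an $\ell_1$-ball. Its center moves by $M\tau$, and by (6) its radius changes by at most $L_0\tau$. So the new fiber has a point within $2M\tau$ of $\xi$.

For the second point, a sign with $p\notin U_\pm$ causes no difficulty when $\tau$ is small. For each sign with $p\in U_\pm$ we have

$$\|\xi\mp Mhe\|_1=a^\pm(h,y).$$

Otherwise $p$ would be interior to $U_\pm$ if $h>0$, or relatively interior to $\{0\}\times V$ if $h=0$. Take $\xi'=\xi$ if $|\xi_1|\le Mh$, and $\xi'=\xi+2M\tau\operatorname{sgn}(\xi_1)e$ otherwise. In both cases the distance to each of the two centers increases by at least $M\tau>L_0\tau$. By (6), the resulting point is outside $U$. This proves (7).

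*Step 3: parametrization.* The convex polytopes $U_\pm$ have a common interior point $(h,0,0)$ with small $h>0$. So $U$ is a cone over $\partial U$ with this vertex, and $\partial U$ is a PL sphere by (T1). By (T2), the map $w\mapsto(0,w)$ on $\partial V$ extends to a PL homeomorphism $G$ from $V$ onto the closure of $\partial U\setminus(\{0\}\times V)$.

Choose homotheties $S_\pm$ taking $V$ onto disjoint balls in $\operatorname{int}V$. Apply (T3) first in $V$ and then in $V\setminus\operatorname{int}S_+V$, which is connected because $n\ge2$. We can thus arrange that

$$G\circ S_\pm=j_\pm\circ R_\pm\quad\text{on }V,$$

where each $R_\pm$ is the identity or the reflection $\xi_1\mapsto-\xi_1$. Now $G$ maps $\Gamma_1=V\setminus\operatorname{int}(S_+V\cup S_-V)$ onto $\mathcal M$. It is bi-Lipschitz, being a PL homeomorphism of compact polyhedra.

For $w\in\Gamma_1$ with $G(w)=(h,y,\xi)$, set

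$$F_0(w)=(1-(1-\theta)h,\ y).$$

On $\partial V$ we have $F_0(y,\xi)=(1,y)$. The reflections do not change $y$. Hence, with $T_\pm(\vartheta,y)=(\theta\vartheta,A_\pm y)$,

$$F_0\circ S_\pm=T_\pm\circ F_0\quad\text{on }\partial V.$$

*Step 4: iteration.* Use the last identity to extend $F_0$ to the images of $\Gamma_1$ under all compositions of fewer than $q$ maps $S_\pm$. Let $S_1,\dots,S_m$ be the compositions of length $q$. The extension is PL on $\Gamma$, and hence Lipschitz.

Since $k$ divides $q$, each composition of $q$ maps $T_\pm$ has linear part $\theta^q\,\mathrm{Id}=\Lambda\,\mathrm{Id}$. This gives (i). By (7), on a copy of $\Gamma_1$ of depth $l<q$, away from its inner boundary, the velocities

$$(-(1-\theta)\theta^l,\ A^l\eta),\qquad\|\eta\|_\infty\le\delta,$$

are realized at bounded speed. There are finitely many copies and $A$ is invertible, so (ii) follows. $\square$

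We must now move the holes of the block onto a prescribed set. A *configuration* in a ball $B$ is an ordered finite family of closed balls $B_i\subset\frac34B$ whose doubles $2B_i$ are pairwise disjoint. A homeomorphism $H$ of $\mathbb R^n$ *carries* $(D_i)$ to $(B_i)$ if it is the identity outside $V$ and is a homothety of each $D_i$ onto $B_i$.

**Lemma 4.2 (Repositioning of balls).** Let $D_1,\dots,D_m$ be disjoint closed balls in $\operatorname{int}V$. There is a constant $C$ such that $(D_i)$ can be carried to any configuration $(B_i)_{i\le m}$ in $V$ by a map $H$ with

$$\operatorname{Lip}H\le C,\qquad\operatorname{Lip}H^{-1}\le C/r,$$

where $r$ is the least radius of the $B_i$.

**Proof.** Since $n\ge2$, any two families of $m$ disjoint balls in $\operatorname{int}V$ are joined by a smooth path of such families $B(p_i(t);r_i(t))$: shrink the balls, move them, and expand them. Take a smooth vector field supported in $\operatorname{int}V$ and equal to $\dot p_i+\dot r_i(w-p_i)/r_i$ on the $i$th ball. Its flow carries one family to the other. So the truth of the lemma does not depend on the choice of $(D_i)$.

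For $m=1$ we take $D_1=\frac12V$ and allow any target $B(p;r)\subset\frac78V$. On the shell $V\setminus D_1$ put

$$H\big(\tfrac{1+u}2\omega\big)=(1-u)p+((1-u)r+u)\omega,\qquad\|\omega\|=1,\quad0\le u\le1.$$

This map is uniformly Lipschitz. The image spheres fill the target shell, and those for $u$ and $u'$ are at distance at least $|u-u'|(1-r-\|p\|)\ge|u-u'|/8$. So $u$ is an $8$-Lipschitz function of the image point, and $\omega$ is a $C/r$-Lipschitz function of it.

Let $m\ge2$ and assume the lemma for smaller families. Suppose that a sequence of configurations requires constants tending to infinity.

We may assume that the diameters of the unions $\bigcup_iB_i$ stay away from zero. Indeed, suppose that they tend to zero. Take $p\in B_1$ and $R=2\operatorname{diam}\bigcup_iB_i$, so that eventually $B(p;R)\subset\frac78V$. Rescaling $B(p;R)$ to $V$ gives a configuration of diameter $1/2$ and least radius $r/R$. Let $H'$ serve for it, and let $H_1$ carry $\frac12V$ to $B(p;R)$. Then $w\mapsto H_1(\frac12H'(2w))$ carries a fixed family to $(B_i)$, and its constant is at most a fixed multiple of that of $H'$.

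Pass to a subsequence along which all centers and radii converge, and group the balls by the limits of their centers. In a group with several members the radii tend to zero, because the doubles are disjoint. So there are at least two groups.

Enclose each group in a fixed ball. For a group with positive limiting radius, take $6/5$ times the limiting ball. For the other groups, take sufficiently small balls about the limit points. The enclosing balls are disjoint and lie in $\operatorname{int}V$. Eventually the case $m=1$ or the induction hypothesis applies inside each of them. Composing the resulting maps with one fixed diffeomorphism gives bounded constants, a contradiction. $\square$

An *$m$-tree* is a family of balls $B_\sigma$ with radii $r_\sigma$, indexed by the finite words in $\{1,\dots,m\}$, such that $(B_{\sigma i})_{i\le m}$ is a configuration in $B_\sigma$ for each $\sigma$. Its limit set is

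$$K=\bigcap_j\bigcup_{|\sigma|=j}B_\sigma.$$

Since $2B_{\sigma i}\subset2B_\sigma$, the balls of each generation have disjoint doubles.

**Theorem 4.3 (Descent off a prescribed Cantor set).** Let $m$ and $\Lambda$ be as in (5), and let an $m$-tree satisfy

$$r_\sigma\le c_1\Lambda^{|\sigma|}\tag{8}$$

for some $c_1$. Then there are $\varepsilon>0$ and a continuous map $F=(\varphi,g)\colon\mathbb R^n\to[0,\infty)\times\mathbb R^k$ with $\{\varphi=0\}=K$ and

$$(-1,\eta)\in D_0F(w)\quad\text{for all }w\in B_\emptyset\setminus K\text{ and }\|\eta\|_\infty\le\varepsilon.\tag{9}$$

If in addition $0<\alpha\le1$ and

$$r_\sigma\ge c_0\Lambda^{|\sigma|/\alpha}\tag{10}$$

for some $c_0>0$, then $F$ is $\alpha$-Hölder.

**Proof.** The constants $C$ below do not depend on $\sigma$. Lemma 4.2 gives homeomorphisms $H_\sigma\colon V\to B_\sigma$ that agree on $\partial V$ with the homothety onto $B_\sigma$, map each $D_i$ homothetically onto $B_{\sigma i}$, and satisfy

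$$\operatorname{Lip}H_\sigma\le Cr_\sigma,\qquad\operatorname{Lip}H_\sigma^{-1}\le C/\min_ir_{\sigma i}.\tag{11}$$

Put $b_\emptyset=0$ and $b_{\sigma i}=b_\sigma+\Lambda^{|\sigma|}b_i$, and define

$$F=b_\sigma+\Lambda^{|\sigma|}F_0\circ H_\sigma^{-1}\quad\text{on }B_\sigma\setminus\bigcup_i\operatorname{int}B_{\sigma i}.$$

These definitions agree on common boundaries by Proposition 4.1(i). The oscillation of $F$ on $B_\sigma\setminus K$ is at most $C\Lambda^{|\sigma|}$, so $F$ extends continuously to $K$. Its first coordinate is positive off $K$ and zero on $K$. Extend $F$ to $\mathbb R^n$ by composing with the radial retraction onto $B_\emptyset$.

Each $w\in B_\emptyset\setminus K$ lies in some $B_\sigma\setminus\bigcup_iB_{\sigma i}$. For small $\tau$, Proposition 4.1(ii), (11) and (8) give $w'$ with

$$F(w')-F(w)=\Lambda^{|\sigma|}\tau(-1,\eta),\qquad\|w'-w\|\le C\Lambda^{|\sigma|}\tau.$$

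Multiplying $F$ by a sufficiently large constant yields (9).

Now assume (10). Since $F$ is bounded, it suffices to consider $w,w'\in B_\emptyset$ with $0<\|w-w'\|<c_0$. Let $j$ be the largest integer with $\|w-w'\|<c_0\Lambda^{j/\alpha}$. The segment $[w,w']$ meets at most one ball of generation $j$, and $F$ oscillates by at most $C\Lambda^j$ on that ball. On each remaining piece of the segment, (10) and (11) bound the Lipschitz constant of $F$ by $C\Lambda^{j(1-1/\alpha)}$. Therefore

$$\|F(w)-F(w')\|\le C\Lambda^j\le C'\|w-w'\|^\alpha.\qquad\square$$

## 5. Sharp Dimension Bounds

Let $A$ be a compact set with more than one point. Its *lower dimension* [6] is the supremum of the $s\ge0$ for which there is $c>0$ such that, for all $w\in A$ and $0<r<R\le\operatorname{diam}A$, the set $A\cap B(w;R)$ contains at least $c(R/r)^s$ points at mutual distances at least $r$. An Ahlfors $s$-regular compact set has lower dimension $s$.

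**Theorem 5.1 (Exceptional sets for the multiplier rule).** Let $\Theta$ satisfy the hypotheses of Section 2 and have codimension $k\ge1$ at $\bar x$. Let $n>k$ and $0<\alpha\le1$, and let $E\subset\mathbb R^n$ be closed and nowhere dense.

(i) $E$ is $0$-negligible if and only if it is countable.

(ii) If $\mathcal H^{\alpha k}(E)=0$, then $E$ is $\alpha$-negligible.

(iii) If $E$ contains a compact set of lower dimension greater than $\alpha k$, then $E$ is not $\alpha$-negligible.

(iv) If $\dim_HE>\alpha n$, then $E$ is not $\alpha$-negligible.

(v) For each $d\in(\alpha k,\alpha n]$, some compact nowhere dense sets of Hausdorff dimension $d$ are $\alpha$-negligible and some are not.

**Proof.** Corollary 3.2 gives (ii) and the sufficiency in (i).

*Step 1: from trees to counterexamples.* Suppose that an $m$-tree with centers in $E$ satisfies (8). Then $K\subset E$. Take $(\varphi,g)$ from Theorem 4.3, a point $\bar w\in K$, and $v_*,J$ from Lemma 2.3. Set

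$$f(w)=\bar x-\varphi(w)v_*+J(g(w)-g(\bar w)).$$

Then $f(\bar w)=\bar x$, and $\bar w$ is a global minimizer of (1). By (9),

$$(-1,v_*+J\eta)\in D_s^E(\varphi,f)(\bar w)\quad\text{for }\|\eta\|_\infty\le\varepsilon.$$

By Lemma 2.3, (3) fails. So $E$ is not $0$-negligible, and it is not $\alpha$-negligible if (10) also holds.

*Step 2: necessity in (i).* An uncountable closed set contains a nonempty perfect set. Fix $m$ and $\Lambda$ as in (5). If $B_\sigma$ is centered in the perfect set, then $\frac12B_\sigma$ contains $m$ distinct points of it. Sufficiently small balls about them continue the tree and satisfy (8).

*Step 3: proof of (iii).* Let $A\subset E$ be the given compact set. Choose $\kappa>k$ and $s>\alpha\kappa$ with $s$ below the lower dimension of $A$. Put

$$a=\Lambda^{1/\alpha}=m^{-1/(\alpha\kappa)},\qquad r_\sigma=a^{|\sigma|}\operatorname{diam}A.$$

For large $m$ as in (5), we have $a<1/10$ and $c(10a)^{-s}\ge m$. If $B_\sigma$ is centered in $A$, then $A\cap\frac12B_\sigma$ contains $m$ points at mutual distances at least $5ar_\sigma$. The balls of radius $ar_\sigma$ about them form a configuration in $B_\sigma$. Both (8) and (10) hold.

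*Step 4: proof of (iv).* Choose $\alpha n<s'<s<\dim_HE$. Frostman's lemma gives a probability measure $\mu$ concentrated on the part of $E$ in a half-open unit cube, with

$$\mu(Q)\le C\ell(Q)^s$$

for all cubes $Q$, where $\ell(Q)$ is the side length. We regularize $\mu$ by a standard pigeonhole argument. Choose an integer $b\ge4$ with

$$a:=(9n)^n(1+n\log b)\le b^{s-s'},$$

and use the $b$-adic subcubes of the unit cube.

Retain the unit cube. Divide the children of a retained cube $Q$ into classes by their integer coordinates modulo $9n$. Let $\mu_1\ge\mu_2\ge\cdots$ be the masses in a heaviest class. Since

$$(9n)^{-n}\mu(Q)\le\sum_i\mu_i\le(1+n\log b)\max_ii\mu_i,$$

there is $\nu_Q\le b^n$ with $\nu_Q\mu_{\nu_Q}\ge\mu(Q)/a$. Retain the $\nu_Q$ heaviest children in this class.

Let $\pi(Q)$ be the product of the numbers $\nu$ over the proper ancestors of $Q$. A retained cube of depth $l$ has $\mu(Q)\ge a^{-l}/\pi(Q)$. Hence

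$$\pi(Q)\ge C^{-1}\ell(Q)^{-s'}.\tag{12}$$

Give each retained cube a ball $B_Q$ of radius $2n\ell(Q)$ centered in $E\cap Q$. Since $\operatorname{diam}Q\le n\ell(Q)$ and $b\ge4$, the balls of its retained children lie in $\frac34B_Q$. Their doubles are disjoint by the congruence condition. It follows that any finite family of disjoint retained proper descendants of $Q$ gives a configuration in $B_Q$.

Take $\kappa=n$ in (5), with $m$ so large that $mb^n\le m^{s'/(\alpha n)}$. For a retained $Q$, consider the maximal retained cubes $Q'\subset Q$ with $\pi(Q')\ge m\pi(Q)$. By (12) they are finite in number and meet every branch below $Q$. Therefore

$$\sum_{Q'}\frac{\pi(Q)}{\pi(Q')}=1,$$

so there are at least $m$ of them. Because each $\nu$ is at most $b^n$, they satisfy

$$\pi(Q')\le mb^n\pi(Q),\qquad\ell(Q')\le m^{-1/n}\ell(Q)=\Lambda\ell(Q).$$

Select $m$ of these cubes and iterate. The resulting $m$-tree satisfies (8). For a cube $Q$ of its $j$th generation, (12) gives

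$$\ell(Q)^{s'}\ge C^{-1}(mb^n)^{-j}\ge C^{-1}\Lambda^{js'/\alpha},$$

which is (10).

*Step 5: proof of (v).* Start with an interval of length $r_0=1$. At stage $j$, divide each remaining interval into $m_j$ equal cells of length $s_j=r_{j-1}/m_j$. In each cell keep the central closed interval of length

$$r_j=\big(s_j/(j+1)\big)^{1/\alpha}\le s_j/2.$$

Let $m_j$ grow so fast that $\log(m_1\cdots m_j)/\log(1/r_j)\to\alpha$, and let $A$ be the limit set.

The gaps at stage $j$ are at least $s_j/2$. The standard estimate [4, Example 4.6] gives

$$\dim_HA\ge\liminf_{j\to\infty}\frac{\log(m_1\cdots m_{j-1})}{-\log(m_js_j/2)}=\alpha.$$

Hausdorff dimension is superadditive on products, so $\dim_HA^n\ge\alpha n$. The covers by the cubes of stage $j$ give the reverse inequality. Since $r_j^\alpha/s_j\to0$, these cubes also show that $A^n$ is $\alpha$-lacunary. By Corollary 3.2, $A^n$ and all its closed subsets are $\alpha$-negligible.

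Among these subsets is one of dimension $d$ [4, Theorem 4.10]. Adjoin to it an Ahlfors regular Cantor set with dimension in $(\alpha k,d)$. By (iii), this gives a set of dimension $d$ that is not $\alpha$-negligible. $\square$

**Remark 5.2 (The condition $n>k$).** For Lipschitz data this restriction is exact. If $D_s^EF(\bar w)$ contains $k+1$ independent vectors, the claim in Step 2 of Theorem 3.1 shows that $PF(W)$ has interior points in a $(k+1)$-dimensional space. This is impossible for a Lipschitz map on $\mathbb R^n$ with $n\le k$. The first case in the proof of Corollary 3.2 then shows that every closed nowhere dense set is $1$-negligible.

**Remark 5.3 (The remaining cases).** For $\alpha>0$, Theorem 5.1 gives the best bounds in terms of Hausdorff dimension, but not a description of all $\alpha$-negligible sets. Among compact nowhere dense Ahlfors regular sets, only those of dimension exactly $\alpha k$ are left undecided. At that dimension, the example in Section 1 shows that a $k$-plane in $\mathbb R^{k+1}$ is not $1$-negligible for $k$ equality constraints.

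## References

[1] H. Brézis, F. E. Browder: A general principle on ordered sets in nonlinear functional analysis, *Adv. Math.* 21 (1976) 355–364.

[2] Y. Eliashberg, N. M. Mishachev: Wrinkling of smooth mappings and its applications I, *Invent. Math.* 130 (1997) 345–369.

[3] M. Fabian, D. Preiss: On the Clarke's generalized Jacobian, *Rend. Circ. Mat. Palermo (2) Suppl.* 14 (1987) 305–307.

[4] K. Falconer: *Fractal Geometry*, 2nd ed., Wiley, Chichester (2003).

[5] H. O. Fattorini, H. Frankowska: Necessary conditions for infinite-dimensional control problems, *Math. Control Signals Systems* 4 (1991) 41–67.

[6] J. M. Fraser: *Assouad Dimension and Fractal Geometry*, Cambridge University Press, Cambridge (2020).

[7] H. Hakobyan, D. A. Herron: Euclidean quasiconvexity, *Ann. Acad. Sci. Fenn. Math.* 33 (2008) 205–230.

[8] S. Kalmykov, L. V. Kovalev, T. Rajala: Removable sets for intrinsic metric and for holomorphic functions, *J. Anal. Math.* 139 (2019) 751–772.

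[9] T. Keleti, A. Máthé, O. Zindulka: Hausdorff dimension of metric spaces and Lipschitz maps onto cubes, *Int. Math. Res. Not.* (2014) 289–302.

[10] X. Liu, Q. Lü, H. Zhang, X. Zhang: Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

[11] M. McAsey, L. Mou: A multiplier rule on a metric space, *J. Math. Anal. Appl.* 337 (2008) 1064–1071.

[12] B. S. Mordukhovich: *Variational Analysis and Generalized Differentiation. I: Basic Theory*, Springer, Berlin (2006).

[13] B. S. Mordukhovich, L. Mou: Necessary conditions for nonsmooth optimization problems with operator constraints in metric spaces, *J. Convex Analysis* 16 (2009) 913–937.

[14] H. V. Ngai, D. T. Luc, M. Théra: Approximate convex functions, *J. Nonlinear Convex Anal.* 1 (2000) 155–176.

[15] C. P. Rourke, B. J. Sanderson: *Introduction to Piecewise-Linear Topology*, Springer, Berlin (1972).

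[16] J. S. Treiman: Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, *Nonlinear Anal.* 7 (1983) 771–783.

[17] J. Warga: Fat homeomorphisms and unbounded derivate containers, *J. Math. Anal. Appl.* 81 (1981) 545–560.
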